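# Relaxation Times of Markov Chains for $2\times\dots\times2\times J$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the relaxation times of the two Markov chains of Matsui, Matsui and Ono for contingency tables indexed by $\{1,2\}^m\times\{1,\dots,n\}$, up to universal constant factors, for all margins that admit at least two tables. The answer is $n^2/\kappa$, where $\kappa$ is computed from $n$ one-dimensional variances. The formula holds for arbitrary independent, finitely supported, log-concave integer variables conditioned on their sum, and it extends to updates of $k$ columns at a time. It shows that the speed of the conditional multinomial chain depends on the dimension, although the known upper bound does not. For the margins of the table with a positive integer $d$ in every cell, the relaxation time has order $n\min\{n,(1+1/d)^{2^{m-1}}\}$.

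## 1 Introduction

Matsui, Matsui and Ono [14] gave two Markov chains for $(m+1)$-dimensional tables indexed by $\{1,2\}^m\times\{1,\dots,n\}$. Each step resamples two randomly chosen columns. The chain $\mathcal M^1$ converges to the uniform distribution, and $\mathcal M^2$ to the conditional multinomial distribution. Both mixing times are at most $\binom n2\ln(dn/\varepsilon)$, where $d$ is the average cell value. The authors read this as an indication that the dimension plays no role. We ask whether this is true of the chains themselves. How does their rate of convergence depend on the dimension and on the margins?

We answer this question for the relaxation time, which governs the coefficient of $\ln(1/\varepsilon)$. The margins assign a variance $v_j$ to each column. Put $V=\sum_jv_j$ and $v_*=\max_jv_j$. If there are at least two tables, the relaxation time is within universal constant factors of $n^2/\kappa$, where

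$$
\kappa=\begin{cases}V/v_*&\text{if the margins are one-sided,}\\ 1+V/(1+v_*)&\text{if they are two-sided.}\end{cases}\tag{1}
$$

These terms are defined in Section 2. For example, take the margins of the table with $1$ in every cell. The relaxation time of $\mathcal M^1$ has order $n$ in every dimension. That of $\mathcal M^2$ has order $n$ for fixed $m$, but it has order $n^2$ as soon as $m\ge1+\log_2\log_2n$.

The relaxation time is a natural measure for exact tests. Under the null hypothesis the observed table already has the stationary distribution [3]. For a chain started there, the relaxation time controls the worst-case asymptotic variance of Monte Carlo averages.

The quadratic bound goes back to Dyer and Greenhill [7], who applied path coupling [4] to uniform two-rowed tables. Kijima and Matsui [12] extended it to separable log-concave weights on the integer simplex. Fu, Qin and Wang [10] recently proved a corresponding bound for binary matrices, which is sharp in the worst case. These bounds on the relaxation time do not distinguish between margins.

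Faster rates are known under homogeneity assumptions. Caputo [5] reduced the spectral gap of a pair-update chain to the worst gap of its three-site subsystems. He obtained relaxation time $O(n)$ for Bernoulli variables whose parameters are bounded away from $0$ and $1$. Related results concern Kac's walk [6], the constant-rate zero-range process [15], and diffusions for identically distributed log-concave real variables [1]. In our generality the worst three-site gap gives only the quadratic bound, and that bound can be attained even when all columns have the same distribution.

Our proof starts from Caputo's identity. We merge columns into nearly Gaussian groups, an idea familiar from the two-scale method [11]. We then show that a slow eigenfunction of three groups is concentrated where all three deviate in the same direction. The terms discarded in Caputo's reduction control such configurations.

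Section 2 fixes notation and collects basic estimates. Sections 3 and 4 bound the spectral gap from below. Section 5 proves matching upper bounds and the general theorems. Section 6 evaluates them for contingency tables.

## 2 Notations and Definitions

The letters $c,C$ denote positive universal constants that may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$, and $x^\pm=\max\{\pm x,0\}$.

Let $\mathbb B=\{1,2\}$ and $J=\{1,\dots,n\}$. Let $\mathcal T$ be the set of non-negative integer arrays indexed by $\mathbb B^m\times J$ with prescribed sums along all axis-parallel lines. Put $\Delta(\mathbf i)=(-1)^{i_1+\dots+i_m}$ and fix $\mathbf x^0\in\mathcal T$. The line sums inside a column determine it up to a multiple of $\Delta$. Hence the tables are exactly the arrays with columns $\mathbf x^0(j)+\theta_j\Delta$, where

$$
\theta_j\in I_j=\{t\in\mathbb Z\mid \mathbf x^0(j)+t\Delta\ge\mathbf 0\},\qquad \sum_j\theta_j=0 .
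$$

Both stationary distributions are proportional to $\prod_jw_j(\theta_j)$. Here $w_j=1$ for $\mathcal M^1$, and $w_j(t)=\prod_{\mathbf i}1/(x^0(\mathbf i;j)+t\Delta(\mathbf i))!$ for $\mathcal M^2$.

A function on $\mathbb Z$ is *log-concave* if it is positive on a finite interval, vanishes elsewhere, and satisfies $w(t)^2\ge w(t-1)w(t+1)$. The above weights are log-concave, and convolution preserves this property. A *system* consists of log-concave weights $w_j$ on intervals $I_j$ and an integer $s$. Its state space and distribution are

$$
\Omega=\Big\{\theta\in\prod_jI_j\ \Big|\ \sum_j\theta_j=s\Big\},\qquad \pi(\theta)\propto\prod_jw_j(\theta_j).
$$

We assume $|\Omega|\ge2$. Then there is a unique $\zeta>0$ such that the means of the distributions $\mu_j(t)\propto w_j(t)\zeta^t$ add up to $s$. The distribution $\pi$ is $\mu=\prod_j\mu_j$ conditioned on $\Omega$. Let $v_j$ be the variance of $\mu_j$. The system is *one-sided* if every $\mu_j$ is non-increasing on $I_j$, or every $\mu_j$ is non-decreasing on $I_j$. Otherwise it is *two-sided*. This completes definition (1).

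Expectations and norms refer to $\pi$ unless stated otherwise. For $S\subseteq J$, let $E_S$ be the conditional expectation given the coordinates outside $S$. A set of states on which those coordinates are fixed is an *$S$-fiber*. The letters $b,b'$ denote pairs of indices, and $T$ denotes a triple. Put

$$
L_S=I-E_S,\qquad H_S=\sum_{b\subseteq S}L_b,\qquad H=H_J,\qquad \mathcal E(f)=\langle f,Hf\rangle=\sum_b\|L_bf\|^2 .
$$

The *pair chain* has transition matrix $I-H/\binom n2$. For tables it is $\mathcal M^1$ or $\mathcal M^2$. Let $\lambda$ be the smallest positive eigenvalue of $H$. The *relaxation time* is $t_{\rm rel}=\binom n2/\lambda$. The transition matrix is positive semidefinite, so the mixing time satisfies [13]

$$
(t_{\rm rel}-1)\ln\frac1{2\varepsilon}\le\tau(\varepsilon)\le\Big\lceil t_{\rm rel}\ln\frac1{\varepsilon\min\pi}\Big\rceil. \tag{2}
$$

The first lemma is the spectral form of the known coupling argument [7, 12, 14]. Part (a) is due to Efron [8].

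**Lemma 1** *(a) Given $\theta_j+\theta_k=z$, the variable $\theta_j$ is stochastically non-decreasing in $z$. (b) For every $S$, we have $L_S\le H_S$, and all positive eigenvalues of $H_S$ are at least $1$.*

**Proof.** Part (a) holds because $w_k(z+1-t)/w_k(z-t)$ is non-decreasing in $t$. It also applies to $\theta_k$. Thus the quantile coupling for the sums $z$ and $z+1$ raises exactly one coordinate by one.

Call two states adjacent if they differ by moving one unit. This graph is connected. Under the above coupling, updating any pair leaves adjacent states adjacent or equal, and updating the pair on which they differ makes them equal. So $\sum_bE_b$ multiplies Lipschitz constants by at most $\binom n2-1$, and $\lambda\ge1$. Applying this on each $S$-fiber gives (b). □

The projections for disjoint pairs commute, and two distinct overlapping pairs lie in exactly one triple. This gives Caputo's identity [5]

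$$
\|H_Sf\|^2=\sum_{b\subseteq S}\|L_bf\|^2+\sum_{T\subseteq S}\langle f,(H_T^2-H_T)f\rangle+\sum_{\substack{b,b'\subseteq S\\ b\cap b'=\emptyset}}\|L_{b'}L_bf\|^2. \tag{3}
$$

Every term is non-negative by Lemma 1. We also need some estimates of a standard kind.

**Lemma 2** *Let $X$ have a log-concave distribution $g$ with mean $\bar x$, variance $v$ and largest atom $M$.*

*(a) $v\asymp(1-M)/M^2$. Hence $1+v\asymp M^{-2}$ and $v/(1+v)\asymp1-M$. The lower bound on $v$ holds for every integer variable.*

*(b) $\mathbb E(X-\bar x)^4\le Cv(1+v)$.*

*(c) If $k\in\mathbb Z$ and $k\le\bar x\le k+1$, then $g(k)g(k+1)\ge cM^2(1-M)$. If $\bar x\in\mathbb Z$, then $g(\bar x)\ge cM$.*

**Proof.** Assume $M<1$. Let $a$ be a mode and $\ell=\lceil2/M\rceil$. Then $g(a+\ell)\le1/\ell\le M/2$, so

$$g(t+\ell)\le g(t)/2\qquad(t\ge a),\tag{4}$$

and symmetrically to the left of $a$. Summing over blocks of length $\ell$ gives $\mathbb E(X-a)^q\le C(1-M)/M^q$ for $q=2,4$. Conversely, let $X'$ be an independent copy of $X$. Then $2v\ge\Pr[X\ne X']\ge1-M$. Also $\Pr[|X-X'|\le t]\le(2t+1)M$, which gives $v\ge c/M^2$ when $M\le1/6$. This proves (a) and (b).

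By Hölder's inequality and (b), $(\mathbb E|X-\bar x|)^2\ge cv^2/(1+v)$. Since $\mathbb E(X-\bar x)^\pm=\frac12\mathbb E|X-\bar x|$, the Cauchy–Schwarz inequality shows that both $\Pr[X\ge k+1]$ and $\Pr[X\le k]$ are at least $c(1-M)$. By symmetry, assume $a\le k$. By (4), $\Pr[X\ge k+1]\le2\ell g(k+1)$. Therefore $g(k)\ge g(k+1)\ge cM(1-M)$, which suffices if $a=k$.

Whenever $|a-\bar x|\ge1$, we have $v\ge M$, and hence $1-M\ge c$ by (a). This settles the case $a<k$. It also gives the last assertion, by taking $k=\bar x$ when $\bar x\ne a$. □

Applying Lemma 2 to sums of coordinates, we get $\mu(\Omega)\ge c(1+V)^{-1/2}$. Consequently the marginal $\pi_S$ on the coordinates in $S$ satisfies

$$
\pi_S\le C\Big(\frac{1+V}{1+\sum_{j\notin S}v_j}\Big)^{1/2}\prod_{j\in S}\mu_j. \tag{5}
$$

We quote one limit theorem, in which $\varphi$ is the standard normal density.

**Local limit theorem** [Bender [2]] *Let $X_k$ be log-concave integer variables with means $a_k$ and variances $\sigma_k^2\to\infty$. If $(X_k-a_k)/\sigma_k$ converges in law to $N(0,1)$, then $\sup_y|\sigma_k\Pr[X_k=y]-\varphi((y-a_k)/\sigma_k)|\to0$.*

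## 3 Spectral Gap for General Margins

We first treat nearly Gaussian coordinates. Call $Y$ *$(\sigma,\delta)$-regular* if $|\operatorname{Var}Y-\sigma^2|\le\delta\sigma^2$ and $Y$ is a sum of independent log-concave variables whose variances $v$ all satisfy $1+v\le\delta\sigma^2$. By Lemma 2(b), Lyapunov's condition holds as $\delta\to0$. So the local limit theorem applies, uniformly, to regular variables and to sums of two or three independent ones.

Fix $\beta=1/2000$ and $D\ge1$ with $\Pr[|N(0,2)|\ge D]<\beta^2/2$. Put $K=100D$. In Lemmas 3–6, the variables $Y_1,\dots,Y_r$ are independent and $(\sigma,\delta)$-regular before conditioning, and $\delta$ is a sufficiently small universal constant. Define

$$
Z_i=(Y_i-\mathbb E_\mu Y_i)/\sigma,\qquad \bar Z_i=\max\{-K,\min\{K,Z_i\}\},\qquad A_{\{i,l\}}=\{|\bar Z_i-\bar Z_l|<D\}.
$$

**Lemma 3** *For every attainable $z$, we have $\Pr[A_{\{1,2\}}^c\mid Z_1+Z_2=z]\le\beta^2$.*

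**Proof.** For $|z|\le2K+1$, the local limit theorem gives $\Pr[|Z_1-Z_2|\ge D\mid Z_1+Z_2=z]\le\beta^2$.

Let $z>2K+1$. Then $A_{\{1,2\}}^c$ requires $Z_1\le K-D$ or $Z_2\le K-D$. By Lemma 1(a), the probabilities of these two events can only increase if we replace $z$ by an attainable $z_0\in[2K,2K+1]$. At $z_0$ the events are disjoint, and each implies $|Z_1-Z_2|\ge D$. Negative $z$ is symmetric. □

The next lemma locates the slow eigenfunctions of a triple.

**Lemma 4** *Condition $Y_1,Y_2,Y_3$ on any attainable sum. Let $\Pi$ be the spectral projection of $H$ for the interval $(0,5/4]$. Let $F$ be the event that all $Z_i\ge D$ or all $Z_i\le-D$. Then $\|1_{F^c}\Pi\|\le1/100$.*

**Proof.** Put $\Gamma=\sum_bE_b=3I-H$ and $\Gamma'=\sum_b1_{A_b}E_b1_{A_b}$. Lemma 3 says that $\|1_{A_b^c}E_b\|\le\beta$, so $\|\Gamma-\Gamma'\|\le6\beta$. Let $R=\max_i\bar Z_i-\min_i\bar Z_i$, and let $\chi_k$ be the indicator of $\{R\ge2Dk\}$.

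Where $R\ge2D$, at most one of the events $A_b$ occurs. Between two states of one $b$-fiber that both lie in $A_b$, the two clipped coordinates move in opposite directions by less than $2D$ in total. So $R$ changes by less than $2D$. For $k\ge1$, these facts give

$$
\|\chi_{k+1}\Gamma'g\|^2=\sum_b\|\chi_{k+1}1_{A_b}E_b1_{A_b}\chi_kg\|^2\le\sum_b\|1_{A_b}\chi_kg\|^2\le\|\chi_kg\|^2 .
$$

On the range of $\Pi$, the operator $\Gamma$ has an inverse of norm at most $4/7$. Thus $\|\chi_{k+1}\Pi\|\le\frac47(\|\chi_k\Pi\|+6\beta)$, and

$$\|\chi_{11}\Pi\|\le(4/7)^{10}+8\beta<1/100.\tag{6}$$

**Case 1:** $|Z_1+Z_2+Z_3|>150D$. Then $R<22D$ implies $F$, so (6) proves the claim.

**Case 2:** $|Z_1+Z_2+Z_3|\le150D$. We show that $\Pi=0$. Otherwise there is a mean-zero unit vector $f$ with $\Gamma f=\xi f$ and $\xi\ge7/4$. Let $f_0=(1-\chi_{11})f$. This function is supported where all $|Z_i|<72D$. By (6),

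$$
\|f_0\|\le1,\qquad|\mathbb Ef_0|\le0.01,\qquad\langle f_0,\Gamma f_0\rangle\ge\xi(1-2\|\chi_{11}f\|^2)>1.74 .
$$

Replace each $Y_i$ by a Poisson variable of variance $\sigma^2$, translated by an integer so that the means differ by at most $1$. Condition on the same sum, and mark the resulting objects with a star.

The law $\pi^*$ is a translate of the law of the counts obtained by throwing some number $h$ of balls uniformly into three boxes. On functions of the labelled balls, $E_b^*$ acts as $e_b^{\otimes h}$, where the projection $e_b$ on $\mathbb R^3$ averages the two coordinates in $b$. On mean-zero vectors, $\sum_be_b=\frac32I$. Split each tensor factor into constant and mean-zero vectors. On a summand with a mean-zero factor, $e_b^{\otimes h}$ is bounded by $e_b$ acting on that factor alone. Hence, for every $g$,

$$\langle g,\Gamma^*g\rangle_*\le\tfrac32\|g\|_*^2+\tfrac32(\mathbb E^*g)^2.\tag{7}$$

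By the local limit theorem, $\pi/\pi^*\to1$ uniformly where all $|Z_i|<72D$, as $\delta\to0$. The same holds for the one-coordinate marginals in this range. Let $g=f_0\pi/\pi^*$ on the support of $f_0$, and $g=0$ elsewhere. Then $\mathbb E^*g=\mathbb Ef_0$ and $\|g\|_*^2\le1+o(1)$. If $l$ is the index outside $b$, then

$$
\langle f_0,E_bf_0\rangle=\sum_y\frac{(\sum_{Y_l=y}\pi f_0)^2}{\pi(Y_l=y)}=(1+o(1))\langle g,E_b^*g\rangle_* .
$$

Now (7) gives $\langle f_0,\Gamma f_0\rangle\le1.51$ for small $\delta$, a contradiction. □

In the next two lemmas we condition on $Z_1+\dots+Z_r=0$ and assume $r\ge2002$. We write $r'=r-2$.

**Lemma 5** *Fix a pair $b$ and let $U$ be its complement. Put $\nu=|\{l\in U\mid Z_l\ge D\}|$. If $g$ is supported on $G=\{\sum_{i\in b}Z_i>0\}$, then*

$$\mathbb E[\nu g^2]\le3\beta r'\|g\|^2+4\sum_{b'\subseteq U}\|L_{b'}g\|^2 .$$

**Proof.** We work on $G$, which updates inside $U$ preserve. There $\Phi=\sum_{k\in U}Z_k^-$ exceeds $\sum_{k\in U}Z_k^+$. For $b'=\{i,l\}\subseteq U$, put

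$$
\gamma_{b'}=\frac1{\beta r'}+\frac{(Z_i+Z_l)^-}{(Z_i+Z_l)^-+\sum_{k\in U\setminus b'}Z_k^-}.
$$

This weight is constant on $b'$-fibers and is at most $2$. Its second term lies between $(Z_i+Z_l)^-/\Phi$ and $(Z_i^-+Z_l^-)/\Phi$. In particular, $\sum_{b'}\gamma_{b'}\le r'/(2\beta)+r'\le r'/\beta$.

Let $\nu_-$ count the indices $i\in U$ with $Z_i<0$. If $Z_i<0$ and $Z_l\ge D$, then $A_{\{i,l\}}$ fails and $(Z_i+Z_l)^-\ge Z_i^--Z_l$. Summing over these pairs gives

$$\sum_{b'}\gamma_{b'}1_{A_{b'}^c}\ge\frac{\nu\nu_-}{\beta r'}+\nu-\nu_- .$$

The right side is at least $\nu$ when $\nu\ge\beta r'$. So in every case $\nu\le\beta r'+\sum_{b'}\gamma_{b'}1_{A_{b'}^c}$.

Writing $g=L_{b'}g+E_{b'}g$ and using Lemma 3, we obtain

$$\mathbb E[\gamma_{b'}1_{A_{b'}^c}g^2]\le4\|L_{b'}g\|^2+2\beta^2\,\mathbb E[\gamma_{b'}g^2].$$

Summation over $b'$ completes the proof. □

**Lemma 6** *The system $(Y_1,\dots,Y_r)$ has $\lambda\ge r'/48$.*

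**Proof.** Let $\Pi_T$ and $F_T$ be the objects of Lemma 4, taken on each $T$-fiber. The positive eigenvalues of $H_T$ are at least $1$. Therefore $H_T^2-H_T\ge\frac14(H_T-\Pi_T)$, and

$$
\|\Pi_Tf\|\le\|\Pi_TH_Tf\|\le\sum_{b\subset T}\big(\|1_{F_T}L_bf\|+0.01\|L_bf\|\big).
$$

Let $\mathcal D(f)$ be the last sum in (3), taken over all $r$ indices. For fixed $b$, the sum $\sum_{T\supset b}1_{F_T}$ is at most $1_G\nu$ plus its mirror image under $Z\mapsto-Z$. Apply Lemma 5 to $1_GL_bf$, and its mirror image to the negative side. Multiplication by these indicators commutes with $L_{b'}$ for $b'\subseteq U$. Hence

$$
\sum_T\|\Pi_Tf\|^2\le6(3\beta+10^{-4})r'\mathcal E(f)+24\mathcal D(f)\le\tfrac12r'\mathcal E(f)+24\mathcal D(f).
$$

Since $\sum_TH_T=r'H$, identity (3) gives $\|Hf\|^2\ge\frac18r'\mathcal E(f)-5\mathcal D(f)$. It also gives $\mathcal D(f)\le\|Hf\|^2$. Thus $48\|Hf\|^2\ge r'\mathcal E(f)$, and we take $f$ to be an eigenfunction. □

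Random grouping of the columns now removes the regularity assumption.

**Lemma 7** *Every system satisfies $\lambda\ge c\,(1+V/(1+v_*))$.*

**Proof.** Put $r=\lfloor\delta V/(1+v_*)\rfloor$. If $r<2002$, Lemma 1 suffices. Otherwise let $\sigma^2=V/r$.

Order the columns by independent uniform labels in $[0,1]$. In this order, lay intervals of lengths $v_j$ end to end on $[0,V]$. Cut $[0,V]$ into $r$ equal pieces, and let $S_i$ consist of the columns whose intervals start in the $i$th piece. The sum $Y_i=\sum_{j\in S_i}\theta_j$ has $\mu$-variance within $v_*$ of $\sigma^2$, so it is $(\sigma,\delta)$-regular.

Two columns in the same group have total length at most $\sigma^2$ between them. The distance $x$ between their labels has density at most $2$. By the exponential Markov inequality, two given columns share a group with probability at most

$$
e\,\mathbb E\prod_l\big(1-x(1-e^{-v_l/\sigma^2})\big)\le e\,\mathbb Ee^{-xr/4}\le22/r .
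$$

Here $l$ runs over the other columns, whose variances add up to at least $V/2$.

Fix the groups and put $\bar f=\mathbb E[f\mid Y_1,\dots,Y_r]$. The groups are independent given $Y$. The Efron–Stein inequality [9] bounds the variance under a product measure by the sum of the expected variances in the separate factors. Together with Lemma 1, it gives

$$\|f-\bar f\|^2\le\sum_i\|L_{S_i}f\|^2\le\sum_i\sum_{b\subseteq S_i}\|L_bf\|^2 .$$

Conditional independence also shows that $L_{\{i,l\}}\bar f$, computed in the system $Y$, equals $\mathbb E[L_{S_i\cup S_l}f\mid Y]$. So Lemmas 6 and 1 give

$$\operatorname{Var}\bar f\le\frac{48}{r-2}\sum_{i<l}\ \sum_{b\subseteq S_i\cup S_l}\|L_bf\|^2 .$$

Add the two bounds. A pair has coefficient at most $50$ if it lies in one group, and $48/(r-2)$ otherwise. Averaging over the groups yields $\operatorname{Var}f\le(1200/r)\,\mathcal E(f)$. □

## 4 Spectral Gap for One-Sided Margins

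Call a system *narrow* if every $\mu_j$ has an atom of mass at least $0.999$. If it is not narrow, then $v_*\ge c$ and the two expressions in (1) are comparable.

For a narrow system, translate the coordinates so that all modes are $0$, and reflect them if necessary so that $s\ge0$. Put

$$p_j=\frac{\mu_j(1)}{\mu_j(0)},\qquad q_j=\frac{\mu_j(-1)}{\mu_j(0)},\qquad P=\sum_jp_j,\qquad Q=\sum_jq_j .$$

Then $p_j,q_j\le1/999$. Log-concavity gives $\mu_j(t)\le p_j^t\mu_j(0)$ and $\mu_j(-t)\le q_j^t\mu_j(0)$ for $t\ge1$. It follows that

$$v_j\asymp p_j+q_j,\qquad\mathbb E_\mu\theta_j^+\le2p_j,\qquad\mathbb E_\mu\theta_j^-\le2q_j,\qquad s\le2P.\tag{8}$$

If the system is also one-sided, then all $\theta_j\ge0$ and $s\ge1$. In particular, $V\ge c$.

**Lemma 8** *A narrow one-sided system satisfies $\lambda\ge cV/v_*$.*

**Proof.** Let $\rho=\max_jp_j$, so that $s\rho\le P/400$. The function $\alpha_j(t)=\mu_j(t+1)/\mu_j(t)$ is non-increasing on $I_j$ and at most $p_j$. Consider the continuous-time chain that moves one unit from each non-empty column $i$ to each $j\ne i$ at rate $\alpha_j(\theta_j)$. Its generator $\mathcal A$ is reversible for $\pi$. The moves within one pair have total rate at most $2\rho$, so $-\mathcal A\le4\rho H$. By (8), it suffices to show that $\mathcal A$ has spectral gap at least $P/6$.

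We use path coupling with state-dependent lengths. Write two adjacent states as $\eta+\mathbf e_a$ and $\eta+\mathbf e_{a'}$, where $\mathbf e_a$ is a unit vector and $a\ne a'$. We call $a,a'$ the markers. The joint process has the following transitions.

1. If $\eta_i\ge1$, a unit of $\eta$ moves from $i$ to $j\ne i$ at rate $\alpha_j(\eta_j)$. If $j$ carries a marker, the part $\alpha_j(\eta_j)-\alpha_j(\eta_j+1)$ of this rate also sends that marker to $i$.
2. If exactly one marker is on an empty column of $\eta$, it jumps to each other column $j$ at rate $\alpha_j(\eta_j)$.
3. If both markers are on empty columns, they jump together to each $j\in J$ at rate $\alpha_j(\eta_j)$.

Each of the two states evolves according to $\mathcal A$. They merge when the markers coincide.

Put $\psi_j=2^{\eta_j}-1$ and $W=\sum_j\psi_j$. The coordinate $\eta_j$ increases at rate at most $sp_j$. When positive, it decreases at rate at least $P-s\rho$, since fewer than $s$ columns are occupied. So $\psi_j$ has drift at most $sp_j-P\psi_j/3$, and $W$ has drift at most $sP-PW/3$. Define the length

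$$h=\tfrac12+\psi_a+\psi_{a'}+24\rho W/P,$$

with $h=0$ after merging. Marker jumps of types 1 and 2 add at most $4\rho W$ to its drift. When $\psi_a+\psi_{a'}=0$, transitions of type 3 have rate at least $2P/3$ and contribute at most $-P/3$. Otherwise $\psi_a+\psi_{a'}\ge1$. In both cases the drift of $h$ is at most

$$26s\rho-\frac P6(1+\psi_a+\psi_{a'})-4\rho W=26s\rho-\frac P{12}-\frac P6h\le-\frac P6h .$$

Suppose $\mathcal Af=-\xi f$ with $f$ non-constant. The difference $f(\eta+\mathbf e_a)-f(\eta+\mathbf e_{a'})$ has drift $-\xi$ times itself. Scale $f$ so that this difference is at most $h$ everywhere, with equality somewhere. Comparing drifts at a point of equality gives $\xi\ge P/6$. □

## 5 Relaxation Time

We obtain the matching bounds from $\lambda\le\mathcal E(f)/\operatorname{Var}f$. The first slow statistic is the column of largest variance.

**Lemma 9** *If $V\ge c_0>0$, then $\lambda\le C_0V/v_*$, where $C_0$ depends only on $c_0$.*

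**Proof.** Constants in this proof may depend on $c_0$. Assume $v_1=v_*$. By (5),

$$\mathcal E(\theta_1)=\sum_{k\ne1}\|L_{\{1,k\}}\theta_k\|^2\le\sum_{k\ne1}\operatorname{Var}\theta_k\le C(V-v_1).$$

It remains to prove $\operatorname{Var}\theta_1\ge cu$, where $u=\min\{v_1,V-v_1\}>0$.

Let $g$ and $g'$ be the laws of $\theta_1$ and $s-\sum_{k\ne1}\theta_k$ under $\mu$. They have a common mean, which lies in some interval $[t,t+1]$ with $t\in\mathbb Z$. Let $M,M'$ be their largest atoms. Under $\pi$, the law of $\theta_1$ is $gg'/\mu(\Omega)$, whose atoms are at most $C(1+u)^{-1/2}$. So Lemma 2(a) gives the claim when $u$ exceeds a sufficiently large constant.

For bounded $u$, use Lemma 2(c) and $\mu(\Omega)\le\min\{M,M'\}$ to get

$$
\operatorname{Var}\theta_1\ge\frac{g(t)g(t+1)g'(t)g'(t+1)}{\mu(\Omega)^2}\ge c\max\{M,M'\}^2(1-M)(1-M')\ge cu .
$$

The last step uses Lemma 2(a) and $\max\{v_1,V-v_1\}\ge c_0/2$. □

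The second slow statistic is the total deviation below the modes. It changes only when deviations of opposite signs are created or cancelled together.

**Lemma 10** *A narrow two-sided system, normalized as in Section 4, satisfies $\lambda\le1+s+2PQ$ and $\lambda\le C(1+V)$.*

**Proof.** Let $\Omega_+=\{\theta\in\Omega\mid\theta\ge\mathbf0\}$. By (8), at least $400s$ columns have $p_j>0$, so $\Omega_+$ is non-empty. Its complement is non-empty if some column has $q_k>0$ and $s+1$ other columns have $p_j>0$. For $s\ge1$, this follows from two-sidedness and the same count. For $s=0$, it follows from two-sidedness and $|\Omega|\ge2$.

A state outside $\Omega_+$ can enter it in one update only if it has exactly one negative coordinate $\theta_k$. The partner $j$ must satisfy $\theta_j\ge|\theta_k|$, and there are at most $s+1$ such partners. Thus $\mathcal E(1_{\Omega_+})\le(s+1)\pi(\Omega_+^c)$.

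From a state in $\Omega_+$, Lemma 1(a) shows that updating $\{j,k\}$ makes $\theta_k$ negative with probability at most

$$\Pr[\theta_k<0\mid\theta_j+\theta_k=0]\le\sum_{t\ge1}(p_jq_k)^t\le2p_jq_k .$$

Thus $\mathcal E(1_{\Omega_+})\le2PQ\,\pi(\Omega_+)$. The first assertion follows from $1/\operatorname{Var}1_{\Omega_+}=1/\pi(\Omega_+)+1/\pi(\Omega_+^c)$. By (8), it implies the second when $\min\{P,Q\}$ is bounded.

Now let $\min\{P,Q\}$ exceed a sufficiently large constant, and take $f=\sum_j\theta_j^-$. We have

$$\theta_j^-+\theta_k^-=(\theta_j+\theta_k)^-+\min\{\theta_j^+,\theta_k^-\}+\min\{\theta_j^-,\theta_k^+\}.$$

The first term on the right is constant on $\{j,k\}$-fibers, and at most one of the other two is non-zero. Hence (5) and (8) give $\mathcal E(f)\le\sum_{j\ne k}\mathbb E[\theta_j^+\theta_k^-]\le CPQ$.

Under $\mu_j$, the squared modulus of the characteristic function of $(\theta_j^+,\theta_j^-)$ at $(x,y)$ is at most

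$$1-2\mu_j(0)\mu_j(1)(1-\cos x)-2\mu_j(0)\mu_j(-1)(1-\cos y).$$

So the characteristic function of $(\sum\theta_j^+,\sum\theta_j^-)$ has modulus at most $e^{-c(Px^2+Qy^2)}$ on the period square centered at $0$. By Fourier inversion, the $\mu$-atoms of this pair are at most $C/\sqrt{PQ}$. On $\Omega$, the value of $f$ determines the pair. The $\pi$-atoms of $f$ are therefore at most

$$C\sqrt{(1+V)/(PQ)}\le C/\sqrt{\min\{P,Q\}}.$$

Lemma 2(a) gives $\operatorname{Var}f\ge c\min\{P,Q\}$. Hence $\lambda\le C\max\{P,Q\}\le CV$. □

Together, the bounds of Sections 3–5 determine the relaxation time.

**Theorem 1** *For every system with at least two states, the pair chain satisfies*

$$t_{\rm rel}\asymp n^2/\kappa,$$

*where $\kappa$ is given by (1). In particular, this holds for $\mathcal M^1$ and $\mathcal M^2$ whenever $|\mathcal T|\ge2$, with constants independent of $m$, $n$ and the margins.*

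**Proof.** If the system is not narrow, use Lemmas 7 and 9. If it is narrow and one-sided, use Lemmas 8 and 9. If it is narrow and two-sided, use Lemmas 7 and 10. □

One may also resample a uniformly chosen set of $k$ columns at each step. Let $t^{(k)}_{\rm rel}$ be the relaxation time of this chain.

**Theorem 2** *For every system with at least two states and every $2\le k\le n$,*

$$t^{(k)}_{\rm rel}\asymp\frac nk+\frac{n^2}{k^2\kappa}.$$

**Proof.** We may assume $n\ge3$. Write $\operatorname{av}$ for the average over $k$-sets $S$, so that the Dirichlet form is $\operatorname{av}\|L_Sf\|^2$. Put $\alpha=\binom k2/\binom n2$ and $\vartheta=(k-2)/(n-2)$. Lemma 1 gives $t_{\rm rel}^{(k)}\ge1/(\alpha\lambda)$. Testing a non-constant coordinate gives $t_{\rm rel}^{(k)}\ge n/k$.

A given triple lies in $S$ with probability $\alpha\vartheta$, and a given $4$-set with no larger probability. So (3) yields

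$$\operatorname{av}H_S^2\le\alpha\big((1-\vartheta)H+\vartheta H^2\big).$$

Let $f$ have mean zero and norm one, and let $g=H^{-1}f$. Since $L_SH_S=H_S$, the Cauchy–Schwarz inequality gives

$$\alpha^2=\big(\operatorname{av}\langle L_Sf,H_Sg\rangle\big)^2\le\alpha\,(1/\lambda+\vartheta)\operatorname{av}\|L_Sf\|^2 .$$

Thus $t_{\rm rel}^{(k)}\le1/(\alpha\lambda)+\vartheta/\alpha\le1/(\alpha\lambda)+n/k$. Now apply Theorem 1. □

## 6 Dependence on the Margins and the Dimension

Throughout this section, $|\mathcal T|\ge2$.

**Markov Chain $\mathcal M^1$**

Let $u_j=|I_j|-1$. Each $\mu_j$ is a truncated geometric distribution with ratio $\zeta$, so the system is one-sided. After reflection we may assume $\zeta\le1$. Put $\ell=1/(1-\zeta)\in(1,\infty]$. The largest atom of $\mu_j$ is $(1+\zeta+\dots+\zeta^{u_j})^{-1}$, so Lemma 2(a) gives $v_j\asymp\zeta\min\{u_j,\ell\}^2$. Therefore

$$t_{\rm rel}(\mathcal M^1)\asymp n^2\,\frac{\max_j\min\{u_j,\ell\}^2}{\sum_j\min\{u_j,\ell\}^2}.$$

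**Markov Chain $\mathcal M^2$**

First let $m=1$, with column sums $r_j$ and total $N$. Up to translation and reflection, $\mu_j$ is binomial with parameters $r_j$ and $\xi$, where $\xi\le1/2$ is the smaller row sum divided by $N$. If the system is two-sided, then $\xi\max_jr_j>1-\xi$, and so $v_*\ge1/4$. In either case,

$$t_{\rm rel}(\mathcal M^2)\asymp n^2\max_jr_j/N .$$

Equal column totals thus give order $n$ for two-dimensional tables.

This already fails for $m=2$. Let $n$ be even and $a\ge2$. Take the margins of a table in which half of the columns are $\left(\begin{smallmatrix}a&0\\0&1\end{smallmatrix}\right)$ and half are $\left(\begin{smallmatrix}0&a\\1&0\end{smallmatrix}\right)$. Then $\zeta=1$, the system is two-sided, and $v_j=a/(a+1)^2$. Hence $t_{\rm rel}(\mathcal M^2)\asymp n\min\{n,a\}$.

Finally, consider *constant margins*: every line inside a column has sum $2d$, and every line across the columns has sum $dn$. Here $2d$ and $dn$ are positive integers, and $n\ge2$.

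**Theorem 3** *For constant margins, $t_{\rm rel}(\mathcal M^1)\asymp n$, while*

$$
t_{\rm rel}(\mathcal M^2)\asymp\begin{cases}n&\text{if }2d\text{ is odd},\\ n\min\{n,\,(1+1/d)^{2^{m-1}}\}&\text{if }2d\text{ is even}.\end{cases}
$$

*In the even case, $t_{\rm rel}(\mathcal M^2)/\binom n2\to1$ whenever $(1+1/d)^{2^{m-1}}/n\to\infty$. For either chain, choosing the pair from a fixed non-uniform distribution cannot reduce the relaxation time.*

**Proof.** A column has some value $t$ in the cells of one parity and $2d-t$ in the others. By symmetry $\zeta=1$. For $\mathcal M^1$ this gives $\kappa=n$. For $\mathcal M^2$ we have

$$\mu_j(t)\propto\binom{2d}{t}^{2^{m-1}}.$$

If $2d$ is odd, there are two modes. The system is then not narrow, and $\kappa\asymp n$.

If $2d$ is even, the system is two-sided with mode $d$. Put $\omega=\mu_j(d\pm1)/\mu_j(d)=(1+1/d)^{-2^{m-1}}$. By log-concavity, the largest atom $M$ satisfies $1+2\omega\le1/M\le(1+\omega)/(1-\omega)$. Hence $1-M\asymp\omega$, and Lemma 2(a) gives $\kappa\asymp1+n\omega$.

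For small $\omega$ the system is narrow, with $s=0$ and $P=Q=n\omega$ after centering. Lemmas 1 and 10 then give $1\le\lambda\le1+2n^2\omega^2$, which proves the limit.

The spectral gap is a minimum of linear functions of the pair probabilities, so it is concave in them. It is also invariant under permutations of the columns. The uniform choice therefore maximizes it. □

## 7 Concluding Remarks

We have determined the order of the relaxation times of $\mathcal M^1$ and $\mathcal M^2$ for all margins admitting at least two tables. There are two causes of slow convergence. A few columns may carry most of the variance, or the columns may be so concentrated that deviations of opposite signs seldom meet. The second cause is absent for the uniform distribution and for two-dimensional tables. For the conditional multinomial distribution, raising the dimension alone can produce it.

By Theorem 3 and (2), the coefficient $\binom n2$ in the bound of [14] cannot be improved uniformly in $m$, even for constant margins. Our universal constants are not optimized. The order of the worst-case mixing time at a fixed $\varepsilon$, as a function of the margins, is not determined here.
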